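\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,latexsym,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lev}{\mathfrak{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ou}{\overline{u}}
\newcommand{\uu}{\underline{u}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{ass}{Assumption}[section]

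\begin{document}

\title{Quasi-variational inequalities as universal limits\\ of tight Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuous-time limits of time-homogeneous Markov decision processes on $\R^d$ with bounded continuous payoff are identified under three assumptions: one action is cheap, the costs vary equicontinuously with the state, and a bounded budget buys only tight sums of increments and of their difference quotients in the state. No moments, no scaling and no consistency with a given equation are required. Along subsequences, the value functions converge to the unique viscosity solution of a Hamilton-Jacobi-Bellman quasi-variational inequality (HJBQVI). Its intervention part consists of L\'evy operators, and includes impulse and singular control.

For the family of systems driven by a controlled random walk, we give a necessary and sufficient condition for convergence without loss of mass, and we parametrise the limits one-to-one. A consequence is a L\'evy-Khintchine theorem for infinitely divisible convex expectations that are continuous from above. Stochastic continuity is not assumed, and its failure is what produces the intervention part.
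\end{abstract}

\section{Introduction}

A Markov decision process is steered in steps, here of duration $1/n$. In each step the controller picks an action from a set $A_n$. An action consists of a random displacement $\gamma(\cdot)$ and a cost $k(\cdot)\ge0$, both depending on the state, and it has the effect
\[
X_{j+1}=X_j+\gamma_j(X_j).
\]
With time $t$ to go and terminal payoff $g$, the value is
\begin{equation}\tag{MAX}\label{MAX}
u_n(t,x)=\sup\E^x\Big[g(X_{\lfloor nt\rfloor})-\sum_{j<\lfloor nt\rfloor}k_j(X_j)\Big].
\end{equation}
We ask which equations can govern the limit of $u_n$. For a single free action independent of the state, this is the classical limit problem for triangular arrays with identically distributed rows. Its answer is the L\'evy-Khintchine formula \cite{GK}. With control there is a new difficulty. An action need not be small, and its cost need not be of order $1/n$. A single set $A_n$ may mix all orders of magnitude.\medskip

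\textbf{Applications. } Problem (\ref{MAX}) is the common form of
\begin{itemize}
\item Markov chain approximations of control problems \cite{KD};
\item frequent rebalancing under fixed, proportional or quadratic transaction costs;
\item limit theorems under model uncertainty, where $k$ penalises the choice of a law \cite{Peng}, \cite{BK}.
\end{itemize}

\textbf{Quasi-variational inequality. } Seydel \cite{Sey} studies combined stochastic and impulse control of jump-diffusions. Written in the time to go, his equation is
\begin{equation}\label{classical}
\min\Big(u_t-\sup_{\beta\in B}\{\cL^\beta u+f^\beta\},\;u-\M u\Big)=0,
\end{equation}
where the $\cL^\beta$ are integro-differential generators and $\M$ selects the best impulse. At maturity it is complemented by $\min(u-g,u-\M u)=0$. Uniqueness is obtained there from the assumption that a strict supersolution exists.

We show that one enlargement of (\ref{classical}) describes all limits of (\ref{MAX}) under our assumptions:
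\begin{equation}\tag{QVI}\label{QVI}
\min\Big(u_t-\sup_{\beta\in B(x)}\{\cL^\beta u+f^\beta\},\;1-\sup_{\iota\in I(x)}\cL^\iota u\Big)=0.
\end{equation}
Both families consist of L\'evy operators. Those in the first act per unit of time, and those in the second act per unit of cost while the clock stands still. An impulse $\zeta$ with cost $K$ is the case $\cL^\iota u=(u(\cdot+\zeta)-u)/K$. A first order operator $\cL^\iota$ gives singular control. Second order and infinite-activity operators occur as well.\medskip

\textbf{Contribution. Literature. } Our main result, Theorem \ref{main}, derives (\ref{QVI}) from tightness, for state-dependent dynamics and costs (Assumption \ref{assA}). It includes existence and uniqueness for the limit equation. Theorem \ref{walk} treats systems driven by a controlled random walk. There the conditions for convergence are necessary and sufficient, and the limits are classified. Theorem \ref{LK} characterises the infinitely divisible convex expectations that are continuous from above.

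The central step is to divide the effect of each action by its duration \emph{plus} its cost. Tightness turns out to be equivalent to compactness of the resulting L\'evy operators (Proposition \ref{key}). In this normalisation the function $t$ is a strict supersolution, so no such function has to be assumed.

Convergence theorems in control usually start from a given limit problem and require the approximation to be consistent with it. See Kushner and Dupuis \cite{KD}, Barles and Souganidis \cite{BS}, Azimzadeh, Bayraktar and Labahn \cite{ABL} for impulses, and Agostino and Mastrolia \cite{AM} for a recent singular problem. Limit theorems for nonlinear expectations go back to Peng \cite{Peng}. Hu, Jiang, Liang and Peng \cite{HJLP} include stable jumps, and Blessing and Kupper \cite{BK} treat convex expectations. The Chernoff theorem of Blessing, Denk, Kupper and Nendel \cite{BDKN} is the closest general result known to us. It constructs strongly continuous semigroups, which rules out an active intervention part.

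Hu and Peng \cite{HP} prove a sublinear L\'evy-Khintchine formula under a decomposition hypothesis and moment conditions. Nonlinear L\'evy processes are constructed in \cite{NN} and \cite{DKN}. Generators are identified in \cite{AGLM} and \cite{Kuhn}, assuming that they exist on smooth functions. Criens and Kupper \cite{CK} represent convex semigroups by penalty functions on path space. To our knowledge, the limit problem has not been treated in the literature under tightness conditions alone.

Several of our tools are borrowed. Adding cost to time is the idea behind Krylov's normalised Bellman equation \cite{Kry} and the time stretching of Kushner and Martins \cite{KM}. We pass to the limit by the method of \cite{BS}. The use of a strict supersolution follows K.~Ishii \cite{Ish} and \cite{Sey}. Our maximum principle is a variant of those in \cite{JK} and \cite{BI}, and it is expressed through couplings as in \cite{GMS} and \cite{DFKN}.\medskip

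\textbf{Contents. } Section \ref{sec_model} contains the model and the results. Section \ref{sec_prob} extracts the limit operator from tightness. In Section \ref{sec_ex} the upper and lower limits of $u_n$ are shown to give a subsolution and a supersolution. Section \ref{sec_un} compares them, which proves the main theorem. Section \ref{sec_walk} treats controlled random walks.\medskip

\textbf{Notation. } The index $n$ runs through an infinite subset of $\N$. $B_R$ is the closed ball of radius $R$ around $0$, and $\br{x}=(1+|x|^2)^{1/2}$. In every dimension we put $q(z)=|z|^2/(1+|z|^2)$ and fix a smooth vector field $\chi$, supported in $B_1$, with $\chi(z)=z$ near $0$. We also fix a smooth, radially nondecreasing function $e$ that equals $0$ on $B_1$ and $1$ outside $B_2$, and set $e_R=e(\cdot/R)$.

$\T$ denotes the bounded $C^2$ functions; their derivatives may be unbounded. We write $\varphi_j\wto\varphi$ if the $\varphi_j$ are uniformly bounded and converge in $C^2$ on compact sets. Finally, $[\varphi]_R=\sup_{B_R}(|\nabla\varphi|+|D^2\varphi|)$.

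\section{Model and main result}\label{sec_model}

An \emph{action} is a pair $(\gamma,k)$. Here $(\gamma(x))_{x\in\R^d}$ is an $\R^d$-valued random field, continuous in probability, and $k:\R^d\to[0,\infty)$ is continuous. Given sets $A_n$ of actions and $g\in C_b(\R^d)$, we define (\ref{MAX}) by dynamic programming: $u_n(t,\cdot)=g$ for $0\le t<1/n$, and
\begin{equation}\label{dpp}
u_n(t,x)=\sup_{(\gamma,k)\in A_n}\big\{\E\,u_n\big(t-\tfrac1n,x+\gamma(x)\big)-k(x)\big\},\qquad t\ge\tfrac1n.
\end{equation}

\textbf{L\'evy operators. } Let $\Lev=\Lev(\R^m)$ be the cone of functionals
\[
\Lambda\varphi=b\cdot\nabla\varphi(0)+\tfrac12\mathrm{tr}\big(aD^2\varphi(0)\big)+\int\big(\varphi(z)-\varphi(0)-\chi(z)\cdot\nabla\varphi(0)\big)\,\nu(dz)
\]
on $\T$, where $b\in\R^m$, $a\ge0$ is symmetric, and $\nu$ is a measure on $\R^m\setminus\{0\}$ with $\int q\,d\nu<\infty$. It carries the topology of pointwise convergence on $\T$. Put $\|\Lambda\|=|\Lambda\chi|+\Lambda q=|b|+\mathrm{tr}\,a+\int q\,d\nu$. A subset of $\Lev$ is \emph{tight} if $\|\Lambda\|$ is bounded on it and $\nu(|z|>R)\to0$ uniformly as $R\to\infty$. For a probability measure $\mu$, the functional $\mu-\delta_0$ belongs to $\Lev$.

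\begin{definition}[Characteristic]
A characteristic is a closed convex set $\K\subset[0,1]\times\Lev$ with tight projection on $\Lev$ that contains $(0,0)$ and a point $(\theta,\Lambda)$ with $\theta>0$. It is normalised if it contains a point with $\theta=1$. Its support function is
\[
G_\K(r,\varphi)=\sup_{(\theta,\Lambda)\in\K}\{\theta r+\Lambda\varphi\},\qquad r\in\R,\ \varphi\in\T.
\]
\end{definition}

A point $(\theta,\Lambda)$ stands for motion with generator $\Lambda$ that consumes time at rate $\theta$ and money at rate $1-\theta$. The function $G_\K$ is nonnegative and sublinear, and it is nondecreasing and $1$-Lipschitz in $r$. By the Hahn-Banach theorem it determines $\K$.

\begin{definition}[Regular field]
A family $(\K(x))_{x\in\R^d}$ of characteristics on $\R^d$, with support functions $G(x;\cdot,\cdot)$, is regular if there are a modulus of continuity $\omega$ and a tight set $\J\subset\Lev(\R^{2d})$ such that
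\begin{equation}\label{coupling}
G(x;r,\varphi)\le \mathrm{e}^{\omega(h)}G(y;r,\psi)+\sup_{\Lambda\in\J}\Lambda\Phi,\qquad
\Phi(z,z')=\varphi(\br{x}z)-\psi(\br{x}z+hz'),
\end{equation}
whenever $h=|x-y|\le1$, $r\in\R$ and $\varphi,\psi\in\T$.
\end{definition}

\textbf{The HJBQVI. } For a regular field put
\[
H(x,\varphi)=\sup_{(\theta,\Lambda)\in\K(x),\ \theta>0}\frac{\Lambda\varphi-(1-\theta)}{\theta}\in(-\infty,\infty],\qquad
N(x,\varphi)=\sup_{(0,\Lambda)\in\K(x)}\Lambda\varphi.
\]
The precise form of (\ref{QVI}) is
\begin{equation}\label{qvi}
\begin{aligned}
\min\big(u_t-H(x,u(t,x+\cdot)),\;1-N(x,u(t,x+\cdot))\big)&=0&&\text{in }(0,\infty)\times\R^d,\\
\min\big(u-g,\;1-N(x,u(0,x+\cdot))\big)&=0&&\text{on }\{0\}\times\R^d.
\end{aligned}
\end{equation}
Viscosity solutions are defined in Section \ref{sec_ex}. They are continuous, and bounded on $[0,T]\times\R^d$ for every $T$.\medskip

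\textbf{Assumptions and main result. }

\begin{ass}\label{assA}
\begin{enumerate}[({A}1)]
\item There is $C_0\ge0$ such that each $A_n$ contains an action with $k\le C_0/n$.
\item The functions $\log(1/n+k)$, for all $n$ and $(\gamma,k)\in A_n$, have a common modulus of continuity $\omega$.
\item Let $0<|x_n-y_n|\le1$. Let $(\gamma_{n,i},k_{n,i})\in A_n$, $1\le i\le n$, be actions with independent fields and $\sup_n\sum_ik_{n,i}(x_n)<\infty$. Then the two sequences of random vectors
\[
\sum_{i=1}^n\frac{\gamma_{n,i}(x_n)}{\br{x_n}},\qquad
\sum_{i=1}^n\frac{\gamma_{n,i}(y_n)-\gamma_{n,i}(x_n)}{|y_n-x_n|}
\]
are tight.
\end{enumerate}
\end{ass}

By (A1) and induction, $|u_n(t,\cdot)|\le\|g\|_\infty+C_0t$ and $u_n(t,\cdot)$ is lower semicontinuous. So (\ref{dpp}) is well defined. The one-step quantity that decides the limit is
\begin{equation}\label{Gn}
G_n(x;r,\varphi)=\sup_{(\gamma,k)\in A_n}\frac{\big(r/n+\E\varphi(\gamma(x))-\varphi(0)\big)^+}{1/n+k(x)}.
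\end{equation}

\begin{theorem}[Universality of the HJBQVI]\label{main}
Let Assumption \ref{assA} hold.
\begin{enumerate}[(i)]
\item Every subsequence has a further subsequence along which $G_n$ converges pointwise on $\R^d\times\R\times\T$.
\item Along any such subsequence, the limit is the support function of a regular field. For every $g\in C_b(\R^d)$, problem (\ref{qvi}) for this field has exactly one viscosity solution $u$, and $u_n\to u$ locally uniformly on $(0,\infty)\times\R^d$.
\end{enumerate}
\end{theorem}

\textbf{Controlled random walks. } A \emph{menu} on $\R^m$ is a set of pairs $(\mu,\kappa)$, where $\mu$ is a probability measure and $\kappa\in[0,\infty)$. A pair with $\kappa=0$ is \emph{free}. For a sequence of menus $A_n$, the tightness condition reads:
\begin{enumerate}
\item[(T)] If $(\mu_{n,i},\kappa_{n,i})\in A_n$ and $\sup_n\sum_{i=1}^n\kappa_{n,i}<\infty$, then $(\mu_{n,1}*\dots*\mu_{n,n})_n$ is tight.
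\end{enumerate}
The counterpart of (\ref{Gn}) is
\[
G_n(r,\varphi)=\sup_{(\mu,\kappa)\in A_n}\frac{\big(r/n+\int\varphi\,d\mu-\varphi(0)\big)^+}{1/n+\kappa}.
\]
A \emph{system} is a map $\Gamma:\R^d\times\R^m\to\R^d$, for any $d$, that satisfies $\Gamma(x,0)=x$ and is $C^2$ in $z$, with $D_z\Gamma$ and $D^2_z\Gamma$ Lipschitz in $x$ uniformly for bounded $z$. It turns $(\mu,\kappa)$ into the action $\gamma(x)=\Gamma(x,Z)-x$, $k\equiv\kappa$, where $Z$ has law $\mu$. The \emph{additive system} is $\Gamma(x,z)=x+z$. A functional $\cE$ on $C_b$ is \emph{continuous from above} if $\cE g_j\to\cE g$ whenever $g_j\downarrow g$ pointwise and $g_j,g\in C_b$.

\begin{theorem}[Convergence criterion and classification]\label{walk}
Let each menu $A_n$ contain a free pair. The following are equivalent:
\begin{enumerate}[(a)]
\item $u_n(1,0)$ converges for every system and every $g\in C_b$, and for the additive system the limit is continuous from above in $g$.
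\item (T) holds, and $G_n(r,\varphi)$ converges for all $r\in\R$ and $\varphi\in C_c^\infty(\R^m)$.
\end{enumerate}
In this case $G_n\to G_\K$ for a unique normalised characteristic $\K$. For every system and every $g\in C_b$, $u_n$ converges locally uniformly on $(0,\infty)\times\R^d$ to the unique solution of (\ref{qvi}) with
\begin{equation}\label{push}
G(x;r,\varphi)=G_\K\big(r,\varphi(\Gamma(x,\cdot)-x)\big).
\end{equation}
Every normalised characteristic arises in this way. Two different ones give different values $u(1,0)$ for some system with $d=1$ and some $g$.
\end{theorem}

By a \emph{convex expectation} we mean a monotone convex functional $\cE$ on $C_b(\R^m)$ that is continuous from above and satisfies $\cE0=0$ and $\cE(g+c)=\cE g+c$ for $c\in\R$. Its operator is $Tg(x)=\cE[g(x+\cdot)]$. We call $\cE$ \emph{infinitely divisible} if for every $n\in\N$ there is a convex expectation whose operator $T_n$ satisfies $T_n^n=T$.

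\begin{theorem}[L\'evy-Khintchine theorem]\label{LK}
For a convex expectation $\cE$ (continuous from above), the following are equivalent:
\begin{enumerate}[(i)]
\item $\cE$ is infinitely divisible.
\item There are menus with free pairs, for infinitely many $n$, such that $u_n(1,0)\to\cE g$ for the additive system and all $g\in C_b$.
\item There is a normalised characteristic $\K$ such that $\cE g=u(1,0)$ for all $g\in C_b$, where $u$ solves (\ref{qvi}) with $\K(x)\equiv\K$.
\end{enumerate}
In (iii), the operators $S_tg=u(t,\cdot)$, $t>0$, form a semigroup.
\end{theorem}

No uniqueness of $\K$ is claimed in (iii). The intervention part reflects a phenomenon absent from the linear theory on $\R^m$. For instance, $\cE g=\sup_z\{g(z)-|z|\}$ has $T^2=T$, so it is its own $n$-th root. Proposition \ref{types} tells from $\lim_{t\downarrow0}S_t$ when the intervention part vanishes, and when it consists of impulses with a fixed cost.\medskip

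\textbf{Discussion of the assumptions. } (A1) keeps the value bounded from below. (A2) holds for costs independent of the state. It also allows equicontinuous running costs, and equicontinuous transaction costs bounded away from $0$. A bounded running profit becomes a cost after subtracting a constant. (A3) takes the place of linear growth and Lipschitz conditions. It involves only sums of independent vectors at frozen states, so no feedback strategy has to be examined.

\begin{example}
Consider the model of \cite{Sey} on the whole space with autonomous coefficients. Suppose that the drift, the volatility and the jump size (in $L^2(\nu)$) are Lipschitz in $x$ and bounded at $x=0$, uniformly in $\beta$. Suppose the same for the impulse map $\Gamma(x,\zeta)$, with $\zeta$ in a fixed set. Let $f\le0$ be bounded, let $K\le-k_0<0$, and let both be uniformly continuous in $x$, uniformly in the controls. Let $A_n$ consist of the Euler steps, at cost $-f/n$, and the impulses, at cost $-K$.

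A bounded budget buys boundedly many impulses, so (A3) follows from Chebyshev's inequality. By the estimate (\ref{dynkin}) below,
\[
G(x;r,\varphi(x+\cdot))=\max\Big\{0,\ \sup_\beta\frac{r+\cL^\beta\varphi(x)}{1-f(x,\beta)},\ \sup_\zeta\frac{\varphi(\Gamma(x,\zeta))-\varphi(x)}{|K(x,\zeta)|}\Big\}.
\]
Setting this equal to $1$ with $r=1-u_t$, as in Lemma \ref{normal}, gives (\ref{classical}).
\end{example}

\begin{example}
Let $m=1$ and $\eps=n^{-1/2}$. To the free step $\pm n^{-1/2}$ of the simple random walk add one pair $(\mu,\eps)$. For the additive system, $\mu=\delta_\eps$ produces the constraint $u_x\le1$. The choice $\mu=\frac12(\delta_{\sqrt\eps}+\delta_{-\sqrt\eps})$ produces $u_{xx}\le2$. The law at time $\eps$ of a symmetric $\alpha$-stable process produces $-(-\Delta)^{\alpha/2}u\le1$.
\end{example}

\begin{example}
Tightness cannot be dropped. Take the additive system with the three free deterministic steps $0$, $n^2$ and $1-(n-1)n^2$. Using the second $i$ times and the third $j$ times moves the state by $(i-j(n-1))n^2+j$. With $i+j\le nt$, this stays bounded only if $i=j(n-1)$, which takes $jn$ steps. For $g\ge0$ vanishing at infinity we get
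\[
u_n(t,x)\to\max\{g(x+j):\ j\in\N_0,\ j\le t\}.
\]
In general this limit jumps at integer times, and then it solves no problem (\ref{qvi}).
\end{example}

\section{Probabilistic properties}\label{sec_prob}

This section passes from the tightness of sums to the limit operator.\medskip

\textbf{Compactness of L\'evy operators. } For $R\ge1$, let $\Lambda^R$ be $\Lambda$ with $\nu$ restricted to $B_R$. It acts on all $C^2$ functions. Taylor's formula gives
\begin{equation}\label{basic}
|\Lambda^R\varphi|\le C_R\|\Lambda\|\,[\varphi]_R,\qquad
|\Lambda\varphi-\Lambda^R\varphi|\le2\|\varphi\|_\infty\,\nu(|z|>R).
\end{equation}
Hence $\varphi_j\wto0$ implies $\Lambda\varphi_j\to0$ uniformly on tight sets. We also use the \emph{positive maximum principle}: if $\varphi\le\varphi(0)$, then $\Lambda^R\varphi\le0$, and $\Lambda\varphi\le0$ if $\varphi$ is bounded.

The next two lemmas are forms of classical facts \cite{GK}.

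\begin{lemma}\label{compact}
Every tight sequence in $\Lev$ has a subsequence converging in $\Lev$.
\end{lemma}

\textbf{Proof: } Use polar coordinates $z=s\xi$, with $(\xi,s)\in E=S^{m-1}\times[0,\infty)$. For $\varphi\in\T$, the function $\tilde\varphi=(\varphi-\varphi(0)-\chi\cdot\nabla\varphi(0))/q$ extends to an element of $C_b(E)$ with $\tilde\varphi(\xi,0)=\frac12\xi\cdot D^2\varphi(0)\xi$. Write $a=\sum_i\lambda_i\xi_i\xi_i^T$ with $\lambda_i\ge0$ and $|\xi_i|=1$, and put $\varrho=q\nu+\sum_i\lambda_i\delta_{(\xi_i,0)}$. Then
\[
\Lambda\varphi=b\cdot\nabla\varphi(0)+\int_E\tilde\varphi\,d\varrho.
\]
Conversely, this formula defines an element of $\Lev$ for every $b$ and every finite measure $\varrho$ on $E$. Along a tight sequence, $b$ is bounded and the measures $\varrho$ are bounded and tight. Prokhorov's theorem applies.\eop

In particular, the suprema defining $G_\K$ and $N$ are attained.

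\begin{lemma}\label{roots}
Let $l_j\ge1$ be integers and let the convolution powers $\mu_j^{*l_j}$ be tight. Then $\{l_j(\mu_j-\delta_0)\}$ is tight in $\Lev$, and the laws $\mu_j^{*l}$, $0\le l\le l_j$, form a tight family.
\end{lemma}

\textbf{Proof: } Let $\hat\mu_j$ be the characteristic function. By tightness,
\[
\eta(\rho):=\sup_j\sup_{|\xi|\le\rho}|1-\hat\mu_j(\xi)^{l_j}|\to0\qquad(\rho\downarrow0).
\]
Fix $\rho_0>0$ with $\eta(\rho_0)\le1/2$. On $B_{\rho_0}$, continuity gives $\hat\mu_j=\exp(l_j^{-1}\mathrm{Log}\,\hat\mu_j^{l_j})$ with the principal logarithm. Therefore
\begin{equation}\label{symbol}
l_j|1-\hat\mu_j(\xi)|\le4\eta(\rho)\qquad\text{for }|\xi|\le\rho\le\rho_0.
\end{equation}
The average of $1-\cos(\xi\cdot z)$ over $\xi\in B_\rho$ is at least $c\,q(\rho z)$, with $c=c(m)>0$. So $l_j\int q(\rho z)\,\mu_j(dz)\le4\eta(\rho)/c$. For $\rho=\rho_0$ this bounds $l_j\int q\,d\mu_j$. It also gives $l_j\mu_j(|z|>1/\rho)\le8\eta(\rho)/c$. Since $|\sin(\xi\cdot z)-\xi\cdot\chi(z)|\le Cq(z)$ for $|\xi|\le\rho_0$, the imaginary part of (\ref{symbol}) bounds $l_j\int\chi\,d\mu_j$.

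Finally, $|1-\hat\mu_j^l|\le l_j|1-\hat\mu_j|$ for $l\le l_j$. These characteristic functions are thus equicontinuous at $0$, which proves the last claim.\eop

\textbf{Duration plus cost. } We call a sequence of nonempty sets $\Lev_n\subset\Lev$ tight if every selection $\Lambda_n\in\Lev_n$ forms a tight set. Equivalently,
\[
\limsup_n\sup_{\Lev_n}\|\Lambda\|<\infty,\qquad\lim_{R\to\infty}\limsup_n\sup_{\Lev_n}\nu(|z|>R)=0.
\]

\begin{proposition}\label{key}
Let each menu $A_n$ contain a pair $(\mu_n^0,\kappa_n^0)$ with $\kappa^0_n\le C_0/n$. Then (T) holds if and only if the following sequence of sets is tight:
\[
\Lev_n=\Big\{\frac{\mu-\delta_0}{1/n+\kappa}:\ (\mu,\kappa)\in A_n\Big\}.
\]
\end{proposition}

\textbf{Proof: } Assume (T). The laws $(\mu_n^0)^{*n}$ are tight. By Lemma \ref{roots}, so are all $(\mu^0_n)^{*l}$ with $l\le n$. Select $(\mu_n,\kappa_n)\in A_n$, put $s_n=1/n+\kappa_n$ and $\Lambda_n=(\mu_n-\delta_0)/s_n$, and fix $C\ge1$.

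For the indices with $\kappa_n\le C$, let $l_n=\lceil1/s_n\rceil\le n$. Use the selected pair $l_n$ times, and the cheap pair in the remaining steps. This costs at most $1+C+C_0$, so the laws $\mu_n^{*l_n}*(\mu_n^0)^{*(n-l_n)}$ are tight. A difference of two tight sequences of random vectors is tight, hence so is $(\mu_n^{*l_n})$. By Lemma \ref{roots} and $1/s_n\le l_n$, these $\Lambda_n$ form a tight set.

For the other indices, $\|\Lambda_n\|\le1+\|\chi\|_\infty$, and the L\'evy measure has mass at most $1/C$. As $C$ is arbitrary, the whole selection is tight.

Conversely, let $(\Lev_n)$ be tight. Let $Y_i$ be the partial sums of independent vectors with laws $\mu_{n,i}$, where $\sum_i\kappa_{n,i}\le C$. By (\ref{basic}), for $R,\rho\ge1$,
\[
\E e_R(Y_i)-\E e_R(Y_{i-1})\le\Big(\frac1n+\kappa_{n,i}\Big)\sup_{\Lev_n}\Big\{\frac{C'_\rho\|\Lambda\|}{R}+2\nu(|z|>\rho)\Big\}.
\]
Summing over $i$ bounds $\P(|Y_n|>2R)$ by $1+C$ times the supremum. Let $n$, then $R$, then $\rho$ tend to infinity.\eop

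\begin{lemma}\label{extract}
In the setting of Proposition \ref{key}, assume (T). Then $G_n$ converges on $\R\times\T$ along a subsequence, and convergence on $\R\times C_c^\infty$ implies convergence on $\R\times\T$. Every limit is the support function of a characteristic, which is normalised if $C_0=0$.
\end{lemma}

\textbf{Proof: } For large $n$ we have
\[
|G_n(r,\varphi)-G_n(r',\varphi')|\le|r-r'|+\sup_{\Lev_n}|\Lambda(\varphi-\varphi')|.
\]
There is a countable subset of $C_c^\infty$ from which every $\varphi\in\T$ can be approximated in the sense of $\wto$. A diagonal argument and (\ref{basic}) give the first two claims.

For a limit $G$, let $\K$ be the set of $(\theta,\Lambda)\in[0,1]\times\Lev$ with $\theta r+\Lambda\varphi\le G(r,\varphi)$ for all $(r,\varphi)$. It is closed and convex, and it contains $(0,0)$. Testing with $r=0$ and $\varphi=\pm\chi_i,\,q,\,e_R$ shows that its projection is tight.

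To $(\mu,\kappa)\in A_n$ attach the point $\big(1/(1+n\kappa),\,(\mu-\delta_0)/(1/n+\kappa)\big)$. By Lemma \ref{compact}, each sequence of such points has a limit point, and this lies in $\K$. Almost optimal pairs in $G_n(r,\varphi)$ give $G_\K=G$. The cheap pairs give a point with $\theta\ge1/(1+C_0)$.\eop

\textbf{Dependence on the state. }

\begin{proposition}\label{field}
Under Assumption \ref{assA}, part (i) of Theorem \ref{main} holds. Every pointwise limit $G$ is the support function of a regular field. Along the corresponding subsequence,
\begin{equation}\label{cons}
G_n(x_n;r_n,\varphi_n)\to G(x;r,\varphi)\qquad\text{if }x_n\to x,\ r_n\to r,\ \varphi_n\wto\varphi.
\end{equation}
\end{proposition}

\textbf{Proof: } Let $\J_n$ consist of $0$ and all operators $(\pi-\delta_0)/(1/n+k(x))$, where $(\gamma,k)\in A_n$, $0<|x-y|\le1$, and $\pi$ is the law of
\[
\Big(\frac{\gamma(x)}{\br{x}},\ \frac{\gamma(y)-\gamma(x)}{|y-x|}\Big).
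\]
For any choice of $x_n,y_n$, the pairs $(\pi,k(x_n))$ form menus satisfying (T). By Proposition \ref{key}, the sequence $(\J_n)$ is tight. Let $\J$ be the set of limits of convergent subsequences of selections. It is tight, as one sees by testing with $\chi$, $q$ and $e_R$. By Lemma \ref{compact} and (\ref{basic}),
\begin{equation}\label{Jlim}
\limsup_n\sup_{\J_n}\Lambda\Phi_n\le\sup_\J\Lambda\Phi\qquad\text{if }\Phi_n\wto\Phi.
\end{equation}
With $\Phi$ as in (\ref{coupling}),
\[
\E\varphi(\gamma(x))-\varphi(0)=\E\psi(\gamma(y))-\psi(0)+(\pi-\delta_0)\Phi.
\]
For $x=y$ this holds with any auxiliary second point in $\pi$. Add $r/n$, divide by $1/n+k(x)$ and use (A2). We obtain
\begin{equation}\label{coupling_n}
G_n(x;r,\varphi)\le\mathrm{e}^{\omega(h)}G_n(y;r,\psi)+\sup_{\J_n}\Lambda\Phi.
\end{equation}

For fixed $x$, the laws of $\gamma(x)$ with costs $k(x)$ form menus satisfying (T). By Lemma \ref{extract} we may pass to a subsequence along which $G_n(y;\cdot,\cdot)\to G(y;\cdot,\cdot)$ for all $y$ in a dense set. Take two sequences $(x_n,r_n,\varphi_n)$ and $(x'_n,r'_n,\varphi'_n)$ converging to $(x,r,\varphi)$ as in (\ref{cons}). By (\ref{Jlim}) and (\ref{coupling_n}),
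\begin{align*}
\limsup_nG_n(x_n;r_n,\varphi_n)&\le\mathrm{e}^{\omega(|x-y|)}G(y;r,\varphi)+o(1),\\
G(y;r,\varphi)&\le\mathrm{e}^{\omega(|x-y|)}\liminf_nG_n(x'_n;r'_n,\varphi'_n)+o(1).
\end{align*}
The errors vanish as $y\to x$ in the dense set, because the corresponding functions satisfy $\Phi\wto0$. Thus the limit in (\ref{cons}) exists and does not depend on the sequence. Lemma \ref{extract} provides $\K(x)$, and (\ref{coupling_n}) passes to the limit.\eop

\section{Existence}\label{sec_ex}

We first rewrite (\ref{qvi}) with a finite and continuous operator. Then we obtain a subsolution and a supersolution from the value functions.

\subsection{The normalised equation}

\begin{lemma}\label{normal}
For a regular field the following hold.
\begin{enumerate}[(i)]
\item $\min(p-H(x,\varphi),\,1-N(x,\varphi))$ has the same sign as $1-G(x;1-p,\varphi)$, for every $p\in\R$.
\item $G(x;r,\varphi)\downarrow N(x,\varphi)$ as $r\to-\infty$, and $G(x;r,\varphi)\to\infty$ as $r\to\infty$.
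\item Inequality (\ref{coupling}) holds with $N$ in place of $G$. Both $G$ and $N$ are continuous along sequences $x_j\to x$, $r_j\to r$, $\varphi_j\wto\varphi$.
\end{enumerate}
\end{lemma}

\textbf{Proof: } (i): We have $G(x;1-p,\varphi)-1=\max_{\K(x)}\{\Lambda\varphi-(1-\theta)-\theta p\}$. This is $\le0$ exactly if $p\ge H$ and $N\le1$. If it is $\ge0$, a maximiser shows that $p\le H$ or $N\ge1$. Conversely, if $p\le H$, there are points where the bracket is at least $-\theta/j\ge-1/j$, for every $j$. So the maximum is $\ge0$. The same is clear if $N\ge1$.

(ii): Always $G\ge N$. Maximisers for $r<0$ satisfy $0\le G=\theta r+\Lambda\varphi\le\Lambda\varphi$. Hence $\theta\to0$ as $r\to-\infty$, and Lemma \ref{compact} gives $\lim G\le N$. The second limit follows from the existence of a point with $\theta>0$.

(iii): Let $r\to-\infty$ in (\ref{coupling}). For continuity, apply the inequalities to $(x_j,\varphi_j)$ and $(x,\varphi)$ in both orders. In each case $\Phi\wto0$.\eop

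A \emph{test function} is a smooth function on $\R^{1+d}$ that is bounded on $I\times\R^d$ for bounded intervals $I$. We write
\[
G[\varphi](t,x)=G\big(x;1-\varphi_t(t,x),\varphi(t,x+\cdot)\big),\qquad
N[\varphi](t,x)=N\big(x,\varphi(t,x+\cdot)\big).
\]
We say that $\varphi$ \emph{touches} $u$ from above (below) at $(t,x)$ if $u-\varphi$ attains there its maximum (minimum) over $I\times\R^d$, for some neighbourhood $I$ of $t$ in $[0,\infty)$. By Lemma \ref{normal} (i), the following is the usual notion of solution for (\ref{qvi}).

\begin{definition}[Viscosity solution]
Let $u$ and $v$ be functions on $[0,\infty)\times\R^d$, bounded on $[0,T]\times\R^d$ for every $T$.

An upper semicontinuous $u$ is a subsolution if, for all test functions $\varphi$,
\begin{itemize}
\item $G[\varphi](t,x)\ge1$ whenever $t>0$ and $\varphi$ touches $u$ from above at $(t,x)$;
\item $N[\varphi](0,x)\ge1$ whenever $(u-\varphi)(0,\cdot)$ has a global maximum at $x$ and $u(0,x)>g(x)$.
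\end{itemize}
A lower semicontinuous $v$ is a supersolution if $v(0,\cdot)\ge g$ and, for all test functions $\varphi$,
\begin{itemize}
\item $G[\varphi](t,x)\le1$ whenever $t>0$ and $\varphi$ touches $v$ from below at $(t,x)$;
\item $N[\varphi](0,x)\le1$ whenever $(v-\varphi)(0,\cdot)$ has a global minimum at $x$.
\end{itemize}
A solution is a function with both properties.
\end{definition}

By the positive maximum principle, a test function that satisfies these inequalities classically also satisfies them in the viscosity sense.

When verifying an inequality at a maximum point $p_0=(t_0,x_0)$, we may replace $\varphi$ by
\[
\varphi+\eps\,q(p-p_0)+L\,e_{1/\eps}(x-x_0),\qquad p=(t,x),
\]
with $L$ large and fixed, and let $\eps\to0$ afterwards by Lemma \ref{normal} (iii). This makes the maximum strict and confines all almost maximal points to a compact set. We call such a test function \emph{localised}. The same applies to minima, and to functions of $x$ alone.

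\begin{lemma}\label{trace}
Let $v$ be lower semicontinuous on $(0,\infty)\times\R^d$ and bounded for bounded times. Suppose that it satisfies the supersolution inequality for $t>0$. Put $v(0,x)=\liminf_{t\downarrow0,\,y\to x}v(t,y)$. Then $N[\varphi](0,x_0)\le1$ whenever $(v-\varphi)(0,\cdot)$ has a global minimum at $x_0$.
\end{lemma}

\textbf{Proof: } The extended function is lower semicontinuous. We may assume that $\varphi$ is independent of $t$ and localised, and that the minimum is $0$. Choose $(s_j,y_j)\to(0,x_0)$ with $s_j>0$ and $v(s_j,y_j)\to v(0,x_0)$. Let $(t_j,x_j)$ minimise $v-\varphi+(t/s_j-1)^2$ over $[0,1]\times\R^d$.

The minimum is at most $o(1)$, whereas the function is at least $1$ on $\{t=0\}$. So $t_j>0$ for large $j$. Boundedness gives $t_j=O(s_j)$, and strictness gives $x_j\to x_0$. Now
\[
N[\varphi](t_j,x_j)\le G\big[\varphi-(t/s_j-1)^2\big](t_j,x_j)\le1,
\]
and $N$ is continuous.\eop

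\subsection{Limits of the value functions}

Let Assumption \ref{assA} hold and let $G_n\to G$. Denote by $\ou(t,x)$ and $\uu(t,x)$ the upper and lower limits of $u_n(s,y)$ as $n\to\infty$ and $(s,y)\to(t,x)$, $s\ge0$.

\begin{theorem}\label{existence}
The function $\ou$ is a subsolution of (\ref{qvi}). The function $v$ that equals $\uu$ for $t>0$, and is extended to $t=0$ as in Lemma \ref{trace}, is a supersolution.
\end{theorem}

\textbf{Proof: Step 1. } Let $\varphi$ touch $\ou$ from above at $(t_0,x_0)$, where $t_0\ge0$. We claim that
\begin{equation}\label{relaxed}
G[\varphi](t_0,x_0)\ge1,\qquad\text{unless $t_0=0$ and $\ou(0,x_0)\le g(x_0)$.}
\end{equation}
Take $I$ compact and $\varphi$ localised. Let $(t_n,x_n)$ maximise $u_n-\varphi$ over $(I\cap n^{-1}\N_0)\times\R^d$ up to an error $n^{-2}$. By strictness, along a subsequence, $(t_n,x_n)\to(t_0,x_0)$ and $u_n(t_n,x_n)\to\ou(t_0,x_0)$. If $t_n=0$ infinitely often, we are in the excluded case.

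Otherwise, choose an action that is optimal in (\ref{dpp}) up to $n^{-2}$. With $\varphi_n=\varphi(t_n-1/n,x_n+\cdot)$ we get
\[
\varphi(t_n,x_n)\le\E\varphi_n(\gamma(x_n))-k(x_n)+2n^{-2}.
\]
Put $r_n=1-n(\varphi(t_n,x_n)-\varphi_n(0))$. The inequality becomes
\[
r_n/n+\E\varphi_n(\gamma(x_n))-\varphi_n(0)\ge1/n+k(x_n)-2n^{-2}.
\]
Hence $G_n(x_n;r_n,\varphi_n)\ge1-2/n$, and (\ref{cons}) proves (\ref{relaxed}).

At almost minimal points of $u_n-\varphi$, the reverse inequalities hold for every action and give $G_n(x_n;r_n,\varphi_n)\le1+1/n$. So if $\varphi$ touches $\uu$ from below at $(t_0,x_0)$, then
\begin{equation}\label{relaxed2}
G[\varphi](t_0,x_0)\le1,\qquad\text{unless $t_0=0$ and $\uu(0,x_0)\ge g(x_0)$.}
\end{equation}

\textbf{Step 2. } Let $\ou(0,\cdot)-\varphi$ have a global maximum at $x_0$, where $\varphi=\varphi(x)$ is localised and $\ou(0,x_0)>g(x_0)$. Let $(t_j,x_j)$ maximise $\ou-\varphi-jt$ over $[0,1]\times\R^d$. Then $(t_j,x_j)\to(0,x_0)$ and $\ou(t_j,x_j)\to\ou(0,x_0)$. For large $j$, (\ref{relaxed}) gives $G(x_j;1-j,\varphi(x_j+\cdot))\ge1$. By monotonicity in $r$ and continuity, $G(x_0;r,\varphi(x_0+\cdot))\ge1$ for every $r$. Letting $r\to-\infty$ yields $N[\varphi](0,x_0)\ge1$. Thus $\ou$ is a subsolution.

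\textbf{Step 3. } Suppose that $\uu(0,x_0)<g(x_0)$. Choose a closed ball $Q$ around $x_0$ on which $g>\uu(0,x_0)$, and put $\varphi=-Lq(\cdot-x_0)$. For $L$ large, $\uu-\varphi+jt$ attains its minimum over $[0,1]\times\R^d$ at points $(t_j,x_j)$ with $x_j\in Q$. Moreover $t_j\to0$ and $\uu(t_j,x_j)\le\uu(0,x_0)<g(x_j)$. So (\ref{relaxed2}) gives $G(x_j;1+j,\varphi(x_j+\cdot))\le1$ for large $j$. At a limit point $x$ of $(x_j)$ we obtain $G(x;r,\varphi(x+\cdot))\le1$ for all $r$. This contradicts Lemma \ref{normal} (ii).

Therefore $v(0,\cdot)\ge\uu(0,\cdot)\ge g$. By (\ref{relaxed2}) and Lemma \ref{trace}, $v$ is a supersolution.\eop

\section{Uniqueness}\label{sec_un}

In this section the regular field is arbitrary. Small jumps in $\K(x)$ may accumulate to a Gaussian part, so $\int_{|z|<\delta}|z|^2\,\nu(dz)$ need not tend to $0$ uniformly. We therefore estimate the local and the nonlocal terms together.

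\subsection{A maximum principle}

Put $\tau(R)=\sup_\J\nu(|\cdot|>R)$.

\begin{lemma}\label{maxpr}
Let $u$ and $-v$ be upper semicontinuous on $\R^{1+d}$ with $|u|,|v|\le L$. Let
\[
w(t,x)=\beta(t)+\eta\log(1+|x|^2),
\]
where $\eta>0$ and $\beta$ is smooth with $\beta(t)\to\infty$ as $|t|\to\infty$. Then there are a maximum point $p_0=(t_0,x_0)$ of $u-v-w$, points $\hat p_j,\check p_j\to p_0$ and test functions $\varphi_j,\psi_j$ such that:
\begin{enumerate}[(i)]
\item $u(\hat p_j)\to u(p_0)$ and $v(\check p_j)\to v(p_0)$;
\item $u-\varphi_j$ has a global maximum at $\hat p_j$, and $v-\psi_j$ a global minimum at $\check p_j$;
\item for every $R\ge1$, with $c_R$ depending only on $R$ and $\J$,
\[
G[\varphi_j](\hat p_j)\le(1+o(1))\,G[\psi_j](\check p_j)+\beta'(t_0)^-+c_R\,\eta+4L\tau(R)+o(1).
\]
The same inequality holds with $N$ in place of $G$.
\end{enumerate}
\end{lemma}

\textbf{Proof: Step 1 (choice of points). } For $0<\eps\le1$ let
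\[
u^\eps(p)=\max_y\{u(y)-|y-p|^2/\eps\},\qquad v_\eps(p)=\min_y\{v(y)+|y-p|^2/\eps\}.
\]
The functions $u^\eps$ and $-v_\eps$ are Lipschitz, semiconvex and bounded by $L$. For $P=(p,p')$ put
\[
\Theta(P)=u^\eps(p)-v_\eps(p')-|p-p'|^2/\eps-w(p).
\]
This function tends to $-\infty$ at infinity. It has a maximum point $P_\eps$, and $\Theta(P_\eps)\ge M:=\max(u-v-w)$.

We need Jensen's lemma \cite[Lemma A.3]{CIL} for global maxima, so we recall the argument. For $|a|\le\eps^2$ put $\pi_a(P)=\eps|P-P_\eps|^2+a\cdot(P-P_\eps)$. Every global maximum point $P$ of $\Theta-\pi_a$ satisfies $|P-P_\eps|\le\eps$ and $\Theta(P)\ge M-\eps^3$. At such a point, $\Xi=\Theta-\pi_0$ has gradient $a$. With a semiconvexity constant $\Sigma$,
\[
-\tfrac\Sigma2|Q-P|^2\le\Xi(Q)-\Xi(P)-a\cdot(Q-P)\le0\qquad\text{for }|Q-P_\eps|\le3\eps.
\]
For two such pairs $(P,a)$ and $(\tilde P,\tilde a)$, these inequalities at $Q=\tilde P$ and $Q=\tilde P+\zeta$ give
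\[
(\tilde a-a)\cdot\zeta\le\tfrac\Sigma2\big(|\zeta|^2+|\tilde P-P|^2\big),\qquad|\zeta|\le2\eps.
\]
Hence $|\tilde a-a|\le\Sigma|\tilde P-P|$. The set of these maximum points is thus mapped onto a ball by a Lipschitz map, so it is not a null set. By Alexandrov's theorem \cite[Theorem A.2]{CIL}, a semiconvex function has a second order expansion almost everywhere. We fix $a$ and $P=(p,p')$ such that $u^\eps$ has such an expansion at $p$, and $v_\eps$ has one at $p'$.

Let $\hat p$ and $\check p$ attain the extrema in $u^\eps(p)$ and $v_\eps(p')$. Then
\[
u(\hat p)-v(\check p)-w(p)-\Delta_\eps\ge M-\eps^3,\qquad
\Delta_\eps:=\frac{|\hat p-p|^2+|p-p'|^2+|p'-\check p|^2}{\eps}.
\]
Along a sequence $\eps=\eps_j\to0$, the four points therefore converge to a common limit $p_0$. Semicontinuity shows that $p_0$ maximises $u-v-w$, that $\Delta_\eps\to0$, and that (i) holds.

\textbf{Step 2 (test functions). } There are smooth bounded functions $\bar\varphi,\bar\psi$ on $\R^{1+d}$ with
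\[
0\le\bar\varphi-u^\eps(p+\cdot)\le\eps q,\qquad0\le v_\eps(p'+\cdot)-\bar\psi\le\eps q.
\]
Indeed, let $\Pi$ be the second order Taylor polynomial of $u^\eps(p+\cdot)$. Choose $\rho$ such that it differs from this function by at most $\eps q/2$ on $B_{2\rho}$. Choose a mollification $U$ with the same accuracy outside $B_\rho$. Then $\bar\varphi=(1-e_\rho)\Pi+e_\rho U+\eps q/2$ will do. The function $\bar\psi$ is obtained in the same way.

Put $\varphi_j=\bar\varphi(\cdot-\hat p)$ and $\psi_j=\bar\psi(\cdot-\check p)$. We have $u(y)\le u^\eps(p+y-\hat p)+|\hat p-p|^2/\eps$, with equality at $y=\hat p$. Together with the analogous inequality for $v$, this proves (ii).

\textbf{Step 3 (the estimate). } By the choice of $P$, the function $\bar\varphi(y)-\bar\psi(y')-\Psi(y,y')$ has a global maximum at $(0,0)$, where
\[
\Psi(y,y')=\frac{|p-p'+y-y'|^2}{\eps}+w(p+y)+\big\{\pi_a(P+(y,y'))+\eps q(y)+\eps q(y')\big\}.
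\]
The term in braces tends to $0$ in $C^2$ on compact sets. Adding the first order conditions in the two time variables gives
\begin{equation}\label{time}
\bar\varphi_t(0)-\bar\psi_t(0)=\beta'(t_0)+o(1).
\end{equation}

Let $\hat x,\check x$ be the space components of $\hat p,\check p$, and $h=|\hat x-\check x|$. Substitute $y=(0,\br{\hat x}z)$ and $y'=(0,\br{\hat x}z+hz')$. Then $\bar\varphi(y)-\bar\psi(y')$ becomes the function $\Phi$ of (\ref{coupling}). The positive maximum principle gives $\Lambda^R\Phi\le\Lambda^R\Psi$ for $\Lambda\in\J$.

After the substitution, the first term of $\Psi$ has seminorm $[\,\cdot\,]_R$ of order $(|p-p'|h+h^2)/\eps=O(\Delta_\eps)$. The second converges in $C^2(B_R)$ to $w(t_0,x_0+\br{x_0}z)$. By concavity of the logarithm,
\[
w(t_0,x_0+\br{x_0}z)-w(p_0)\le\eta\Big(\frac{2x_0\cdot z}{\br{x_0}}+|z|^2\Big),
\]
with equality at $z=0$. The positive maximum principle and (\ref{basic}) now give $\Lambda^R\Psi\le c_R\eta+o(1)$ uniformly on $\J$, with $c_R$ independent of $x_0$. Since $|\Phi|\le2L+2\eps$,
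\[
\sup_\J\Lambda\Phi\le c_R\,\eta+4L\tau(R)+o(1).
\]
Apply (\ref{coupling}) with $r=1-\bar\psi_t(0)$. Then use (\ref{time}) and the fact that $G$ is nondecreasing and $1$-Lipschitz in $r$. This proves (iii) for $G$. For $N$, use Lemma \ref{normal} (iii).\eop

\subsection{A comparison result}

\begin{theorem}\label{comparison}
For a regular field and $g\in C_b(\R^d)$, every subsolution $u$ and every supersolution $v$ of (\ref{qvi}) satisfy $u\le v$. The inequality at $t=0$ needs only the conditions at $t=0$.
\end{theorem}

\textbf{Proof: } For $0<\lambda<1$ put $v^\lambda=(1-\lambda)v+\lambda(\|g\|_\infty+t)$. Then $v^\lambda(0,\cdot)\ge g$. A test function for $v^\lambda$ has the form $\psi=(1-\lambda)\tilde\psi+\lambda(\|g\|_\infty+t)$, where $\tilde\psi$ is a test function for $v$. Since $1-\psi_t=(1-\lambda)(1-\tilde\psi_t)$, homogeneity gives $G[\psi]=(1-\lambda)G[\tilde\psi]$, and likewise for $N$. So $v^\lambda$ satisfies the supersolution inequalities with $1-\lambda$ in place of $1$. It suffices to show $u\le v^\lambda$, and we write $v$ for $v^\lambda$.

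\textbf{Step 1. } Suppose that $u(0,x_1)>v(0,x_1)$. Let $L$ bound $|u|$ and $|v|$ on $\{t=0\}$. For this step, redefine $u=-L$ and $v=L$ off $\{t=0\}$, and take $\beta(t)=t^2$. Choose $R$, and then $\eta$, such that
\begin{equation}\label{small}
c_R\,\eta+4L\tau(R)\le\lambda/2
\end{equation}
and $(u-v-w)(0,x_1)>0$.

Apply Lemma \ref{maxpr}. Since $u(p_0)>v(p_0)$, we have $t_0=0$, $u(p_0)>-L$, $v(p_0)<L$ and $u(p_0)>g(x_0)$. By part (i) of the lemma, for large $j$ both $\hat p_j$ and $\check p_j$ lie in $\{t=0\}$, and $u>g$ at $\hat p_j$. Thus
\[
1\le N[\varphi_j](\hat p_j)\le(1+o(1))(1-\lambda)+\lambda/2+o(1),
\]
a contradiction.

\textbf{Step 2. } Suppose that $u(t_1,x_1)>v(t_1,x_1)$ with $t_1>0$. Put $T=t_1+2$, and let $L$ bound $|u|$ and $|v|$ on $[0,T]\times\R^d$. Set $u=-L$ and $v=L$ outside this strip. Take $\beta(t)=(t/(t_1+1))^{2l}$. Choose $R$, $\eta$ and a large integer $l$ such that (\ref{small}) holds, $\beta(T)>2L$ and $(u-v-w)(t_1,x_1)>0$.

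By Step 1 and the choice of $\beta$, every maximum point of $u-v-w$ has $0<t_0<T$. In particular $\beta'(t_0)\ge0$. Lemma \ref{maxpr} now gives the same contradiction, with $G$ in place of $N$.\eop

\textbf{Proof of Theorem \ref{main}: } Part (i) and the regularity of the field are contained in Proposition \ref{field}. The functions $\ou$ and $v$ of Theorem \ref{existence} satisfy $v\le\ou$ by construction, and $\ou\le v$ by Theorem \ref{comparison}. So $u=\ou=v$ is a solution, and by comparison it is the only one. The equality $\ou=\uu$ for $t>0$ is locally uniform convergence.\eop

\section{Controlled random walks}\label{sec_walk}

\subsection{Convergence and classification}

\textbf{Proof of Theorem \ref{walk}: Step 1 (sufficiency). } Assume (b). Lemma \ref{extract} provides $\K$. Fix a system. (A1) and (A2) are clear. For $0<|x-y|\le1$, consider the maps
\[
F_{x,y}(z)=\Big(\frac{\Gamma(x,z)-x}{\br{x}},\ \frac{\Gamma(y,z)-y-\Gamma(x,z)+x}{|y-x|}\Big).
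\]
They vanish at $0$ and are bounded in $C^2(B_R)$ for every $R$, uniformly in $x,y$. Composition with them therefore carries tight sequences of L\'evy operators to tight sequences. For the norms, apply (\ref{basic}) to $\chi\circ F_{x,y}$ and $q\circ F_{x,y}$. For the tails, note that $B_R$ is mapped into a fixed ball.

Proposition \ref{key}, used once in each direction, now gives (A3). The functions (\ref{Gn}) converge to (\ref{push}), so Theorem \ref{main} gives the asserted convergence.

For the additive system put $\cE_tg=u(t,0)$, $t>0$. As a limit of the discrete values, $\cE_t$ is monotone, convex and $1$-Lipschitz, with $\cE_t0=0$ and $\cE_t(g+c)=\cE_tg+c$. Let $h_j\downarrow0$ in $C_b$, $L=\|h_1\|_\infty$ and $0<\eps<1$. By (\ref{basic}), for large $R$ the function $W=\eps(1+t)+Le_R(x)$ satisfies
\[
N[W]\le G[W]\le1-\eps+L\sup_{x}\sup_{(\theta,\Lambda)\in\K}\Lambda[e_R(x+\cdot)]\le1.
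\]
By Dini's theorem $h_j\le W(0,\cdot)$ for large $j$. Comparison gives $0\le\cE_th_j\le\eps(1+t)$, so $\cE_th_j\to0$. If $g_j\downarrow g$, then for $0<\lambda<1$
\[
\cE_tg\le\cE_tg_j\le(1-\lambda)\,\cE_t\Big[\frac{g}{1-\lambda}\Big]+\lambda\,\cE_t\Big[\frac{g_j-g}{\lambda}\Big].
\]
Let $j\to\infty$ and then $\lambda\to0$. Thus $\cE_t$ is continuous from above, and (a) holds.

\textbf{Step 2 (every characteristic occurs). } Let $\K$ be normalised. For $(\theta,\Lambda)\in\K$ put $s=1/\max(n\theta,\sqrt n)$. Let $\mu$ be the law at time $s$ of the L\'evy process with generator $\mathcal A\varphi(y)=\Lambda[\varphi(y+\cdot)]$. Let $A_n$ consist of all pairs $(\mu,s-1/n)$ obtained in this way. A point with $\theta=1$ gives a free pair. Applying Dynkin's formula twice, we find
\begin{equation}\label{dynkin}
\Big|\frac{(\mu-\delta_0)\varphi}{s}-\Lambda\varphi\Big|\le\frac s2\,\|\mathcal A^2\varphi\|_\infty\le Cs\,\|\Lambda\|^2\,\|\varphi\|_{C^4}.
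\end{equation}
Here $s\le n^{-1/2}$ and $|1/(ns)-\theta|\le n^{-1/2}$. Hence $G_n\to G_\K$ on $\R\times C_c^\infty$. With $\varphi=\chi_i,\,q,\,e_R$, the estimate shows that $(\Lev_n)$ is tight. So (T) holds by Proposition \ref{key}.

\textbf{Step 3 (the limits determine $\K$). } Let $\K\ne\K'$ be normalised. Their support functions differ on $\R\times C_c^\infty$, by (\ref{basic}) and approximation. They are nonnegative and homogeneous, and they do not change if a constant is added to $\varphi$. After exchanging the sets if necessary, we thus find $r$ and a smooth bounded $\varphi$ with $\varphi(0)=0$ and
\[
G_\K(r,\varphi)<1<G_{\K'}(r,\varphi).
\]
Take $d=1$ and $\Gamma(x,z)=x+\varphi(z)$. Let $g=Lg_1(\cdot/L)$, where $g_1$ is smooth, $g_1'$ has compact support, $0\le g_1'\le1$, and $g_1(x)=x$ on $[-1,1]$. Denote by $u,u'$ the solutions for $\K,\K'$, which exist by Steps 1 and 2.

By Taylor's formula, $|g(y+\varphi(z))-g(y)-g'(y)\varphi(z)|\le Cq(z)/L$. The positive maximum principle gives a constant $c$, independent of $L$, with
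\[
\big|\Lambda[g(y+\varphi(\cdot))]-g'(y)\Lambda\varphi\big|\le c/L\qquad\text{for }y\in\R,\ (\theta,\Lambda)\in\K\cup\K'.
\]
For $\K$, the function $W=t+g(x-rt)$ therefore satisfies $N[W]\le G[W]\le G_\K(r,\varphi)+c/L$. For large $L$ it is a supersolution, and $u(1,0)\le W(1,0)=1-r$.

By convexity, there is $(\theta,\Lambda)\in\K'$ with $\theta>0$ and $\theta r+\Lambda\varphi>1$. Put
\[
Y(t,x)=g\Big(x+\frac{t\,\Lambda\varphi}{\theta}\Big)-\frac{(1-\theta+c/L)\,t}{\theta}.
\]
Then $\theta(1-Y_t)+\Lambda[Y(t,x+\varphi(\cdot))]\ge1$ and $Y(0,\cdot)=g$. So $Y$ is a subsolution for $\K'$. For large $L$,
\[
u'(1,0)\ge Y(1,0)=1-r+\frac{\theta r+\Lambda\varphi-1-c/L}{\theta}>u(1,0).
\]

\textbf{Step 4 (necessity). } Suppose that for the additive system $u_n(1,0)\to\cE g$ for all $g\in C_b$, with $\cE$ continuous from above. Let $Y_n$ have law $\mu_{n,1}*\dots*\mu_{n,n}$, with total cost at most $C$. Using these pairs in (\ref{dpp}) with $g=Le_R$ gives
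\[
L\limsup_n\P(|Y_n|>2R)\le C+\cE[Le_R].
\]
Letting $R\to\infty$ and then $L\to\infty$ proves (T).

Now assume (a). By Lemma \ref{extract} and Step 1, every subsequence of $(G_n)$ has a limit point $G_\K$, and all these limit points give the same values $u(1,0)$. By Step 3 they coincide. This proves (b).\eop

\subsection{Infinite divisibility}

We recall the dual representation of a convex expectation $\cE$. Being convex and $1$-Lipschitz, it has a subgradient $\ell$ at each $g\in C_b$. This functional is positive, with $\ell(1)=1$. If $h_j\downarrow0$, then $\ell(h_j)\le\cE(g+h_j)-\cE g\to0$. By the Daniell-Stone theorem, $\ell$ is a probability measure $\mu$. The pairs $(\mu,\int g\,d\mu-\cE g)$ form a menu $A$ with
\[
\cE h=\max_{(\mu,\kappa)\in A}\Big\{\int h\,d\mu-\kappa\Big\},\qquad h\in C_b,
\]
and $g=0$ gives a free pair.

In particular $Tg$ is lower semicontinuous. It is also upper semicontinuous, because $\sup_{|y-x|\le\delta}g(y+\cdot)\downarrow g(x+\cdot)$ as $\delta\downarrow0$. So $T$ acts on $C_b$, and its powers are defined.\medskip

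\textbf{Proof of Theorem \ref{LK}: } (i)$\Rightarrow$(ii): Take for $A_n$ the menu of an $n$-th root. Then $u_n(1,0)=\cE g$ for all $n$.

(ii)$\Rightarrow$(iii): Step 4 above gives (T). By Lemma \ref{extract}, condition (b) of Theorem \ref{walk} holds along a subsequence.

(iii)$\Rightarrow$(i): By Steps 1 and 2 above, each $\cE_t$ is a convex expectation. The discrete values commute with translations, so its operator is $S_t$. For $s>0$, the function $u(s+\cdot,\cdot)$ solves (\ref{qvi}) with payoff $u(s,\cdot)$. The only point to check is $N\le1$ at the initial time, and this is Lemma \ref{trace}. Uniqueness gives $S_{t+s}=S_tS_s$. In particular $S_1=S_{1/n}^n$.\eop

Finally, the behaviour at $t=0$ singles out the classical equations.

\begin{proposition}\label{types}
Let $\K(x)\equiv\K$ be normalised and $k_0\in(0,\infty]$. The following are equivalent:
\begin{enumerate}[(a)]
\item $u(0,\cdot)=g$ for all $g\in C_b$ with $\sup g-\inf g\le k_0$.
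\item Every $(0,\Lambda)\in\K$ with $\Lambda\ne0$ has the form $\Lambda=(\mu-\delta_0)/K$, with a probability measure $\mu$ on $\R^m\setminus\{0\}$ and a finite cost $K\ge k_0$.
\end{enumerate}
In this case $1-N(x,\varphi)$ has the sign of $\varphi(0)-\M\varphi$, where $\M\varphi=\sup\{\int\varphi\,d\mu-K\}$ over these pairs. So (\ref{qvi}) is an impulse control inequality with fixed costs and possibly random impulses. If $k_0=\infty$, then $N=0$, $H$ is finite, and (\ref{qvi}) is an HJB equation.
\end{proposition}

\textbf{Proof: } Assume (a), and let $(0,\Lambda)\in\K$. A smooth payoff of oscillation at most $k_0$ is a test function for itself at $t=0$, so $\Lambda g\le1$. By scaling, $|\Lambda\varphi|\le(\sup\varphi-\inf\varphi)/k_0$ for smooth bounded $\varphi$. Taking $\varphi=e_\rho$ with $\rho\downarrow0$ shows that $\nu$ has mass at most $1/k_0$. The remainder
\[
\Lambda\varphi-\int(\varphi-\varphi(0))\,d\nu=b'\cdot\nabla\varphi(0)+\tfrac12\mathrm{tr}\big(aD^2\varphi(0)\big)
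\]
is then bounded by a multiple of $\|\varphi\|_\infty$. Replacing $\varphi$ by $\varphi(\cdot/\rho)$ gives $a=0$ and $b'=0$. This is (b).

Assume (b). If $g-\varphi$ has a global minimum at $x$, then $\Lambda[\varphi(x+\cdot)]\le(\sup g-\inf g)/K\le1$ for each of these $\Lambda$. So $g$ satisfies the supersolution conditions at $t=0$, and Theorem \ref{comparison} gives $u(0,\cdot)\le g$. The reverse inequality is part of the definition of a solution.

The statement on signs follows from $\Lambda\varphi-1=(\int\varphi\,d\mu-K-\varphi(0))/K$, since $K\ge k_0$ and the supremum in $N$ is attained. If $k_0=\infty$, there are no such pairs and $N=0$. By Lemma \ref{normal} (ii), $G(x;1-p,\varphi)\le1$ for some $p$, and then $H(x,\varphi)\le p$.\eop

\section{Conclusion}

Under Assumption \ref{assA}, every subsequential limit of the discrete values solves a well-posed HJBQVI. Actions whose cost is comparable with their duration make up the HJB part. Actions whose cost dominates their duration make up the intervention part. For systems driven by a controlled random walk, the limits without loss of mass correspond one-to-one to normalised characteristics, so this class of equations cannot be reduced.

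The results concern value functions of time-homogeneous problems on the whole space with bounded payoff. We have not treated convergence of optimal strategies, rates of convergence, or the exit from a domain considered in \cite{Sey}.

\end{document}
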